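# WHEN DOES A LAGRANGE MULTIPLIER GUARANTEE WELL-POSEDNESS IN PORTFOLIO SELECTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Xu and Zhou gave a sufficient condition on the pricing kernel of a complete market under which expected utility maximization is well-posed as soon as a Lagrange multiplier exists. For nonnegative utilities satisfying the Inada conditions, we find the necessary and sufficient condition on the market, complete or incomplete. We also find it for each class of investors whose relative risk aversion is at least a given number in $(0,1)$ at large wealth. In a complete market, the condition for all utilities is that the distribution function of the kernel satisfies $F(kx)\ge 2F(x)$ near zero for some $k>1$. Whenever the condition fails, some smooth utility has a multiplier at every initial wealth and yet has infinite value. In Brownian markets with a bounded price of risk, the condition holds if the market is complete, or if the price of risk is driven by a factor independent of the traded noise. It can fail otherwise.

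## 1. Introduction

The subject of this paper is the problem
$$\text{Maximize } Eu(X)\quad\text{subject to } X\in a\mathcal C,\tag{1.1}$$
posed on a probability space $(\Omega,\mathcal F,P)$ with $a>0$. The *utility* $u$ is continuous on $[0,\infty)$, continuously differentiable on $(0,\infty)$, strictly increasing and strictly concave. It satisfies $u(0)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$, and we put $I=(u')^{-1}$. The *market* $\mathcal C$ is a convex set of nonnegative random variables that is closed and bounded in probability and has a strictly positive element. It is also solid: $0\le X'\le X\in\mathcal C$ implies $X'\in\mathcal C$.

Write $V_v(a)=\sup_{X\in a\mathcal C}Ev(X)$ and $V=V_u$. Since $u(cx)\le cu(x)$ for $c\ge1$, the function $V$ is finite everywhere or nowhere. In the first case (1.1) is *well-posed*.

In portfolio selection, $\mathcal C$ consists of the claims that can be financed from unit capital. Every semimartingale model with an equivalent local martingale measure gives such a set (Kramkov and Schachermayer 1999, Proposition 3.1). The market is *complete* if $\mathcal C=\{X\ge0:E[\xi X]\le1\}$ for a pricing kernel $\xi>0$, whose distribution function is then denoted by $F$.

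Let $\mathcal D=\{Y\ge0:E[XY]\le1\ \forall X\in\mathcal C\}$. A number $\lambda>0$ is a *Lagrange multiplier* for $a$, with *Lagrange solution* $X$, if
$$X\in a\mathcal C,\qquad u'(X)\in\lambda\mathcal D,\qquad E[Xu'(X)]=a\lambda .$$
Then $E[u(X')-u(X)]\le E[u'(X)(X'-X)]\le0$ for all $X'\in a\mathcal C$. Thus $X$ is the unique optimal solution, provided that the problem is well-posed. Define the nonincreasing *budget function*
$$f(\lambda)=\inf\{a>0:\ u'(X)\in\lambda\mathcal D\text{ for some }X\in a\mathcal C\},\qquad\inf\emptyset=\infty .$$
It is finite at every multiplier. In a complete market $\mathcal D=\{Y:0\le Y\le\xi\}$ and $f(\lambda)=E[\xi I(\lambda\xi)]$. The multipliers are then the roots of $f(\lambda)=a$, and $X=I(\lambda\xi)$.

The main result of Jin, Xu and Zhou (2008, Theorem 5.4) may be stated as follows.

**Theorem 1.1 (Jin, Xu and Zhou).** *Let the market be complete and $u$ twice differentiable.*

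*(i) If $\liminf_{x\to\infty}(-xu''(x)/u'(x))>0$, then well-posedness, unique solvability, finiteness of $Eu(I(\xi))$, and finiteness of $Eu(I(\lambda\xi))$ for some $\lambda$ are equivalent.*

*(ii) If $\liminf_{x\to0}xF'(x)/F(x)>0$, then (1.1) is well-posed if and only if $f(\lambda)<\infty$ for some $\lambda$. In that case the Lagrange method solves it for all $a$ up to a threshold $a_0\in(0,\infty]$.*

The sharp form of (i) is known, even for incomplete markets. Kramkov and Schachermayer (1999, 2003) identified the minimal conditions under which a finite value is attained, and Mostovyi (2015) extended their theory to random utilities. Reichlin (2013), Xu (2016), and Liang, Liu and Zhang (2021) treat a single budget constraint with non-concave, rank-dependent and state-dependent preferences.

Part (ii) is of a different nature, because finiteness of the value is its conclusion. Some hypothesis is needed. Example 4.1 of Jin, Xu and Zhou has multipliers and infinite value, and the numéraire portfolio can exist when the maximal expected logarithm is infinite (Karatzas and Kardaras 2007). As far as we know, the following questions have not been answered.

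- For exactly which kernels is the test in (ii) valid for every utility?
- What is the condition in an incomplete market, where there is no single kernel?
- How far can it be relaxed for investors who are risk averse as in (i)?

For $p\in(0,1]$, let $\mathcal U_p$ be the class of utilities for which $x^{1-p}u'(x)$ is nonincreasing for large $x$. For twice differentiable $u$, this means that relative risk aversion is eventually at least $1-p$. The class $\mathcal U_1$ contains all utilities. We prove that the test is valid throughout $\mathcal U_p$ if and only if the following holds.

**Condition $(H_p)$.** *There is $K\ge2$ such that for every $X\in\mathcal C$ one can find $X'\in K\mathcal C$ with*
$$2E[(X\wedge t)^p]\le E[(X'\wedge t)^p]+K\qquad\text{for all }t>0.$$

For $p=1$ it says that a fixed multiple of the capital doubles the expected payoff under all caps at once, up to a constant.

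Section 2 gives a counter-example. Section 3 constructs multipliers without assuming a finite value, and Section 4 proves that $(H_p)$ is sufficient and necessary. Section 5 makes the condition explicit and collects the conclusions in Theorem 5.3, our main result.

Derivatives of concave functions are right derivatives, and $0\cdot\infty=0$. Two facts are used repeatedly.

- **(C1)** Every sequence in $a\mathcal C$ has forward convex combinations converging a.s. to an element of $a\mathcal C$ (Delbaen and Schachermayer 1994, Lemma A1.1).
- **(C2)** If $X_k\in a_k\mathcal C$ and $\sum a_k\le a$, then $\sum X_k\in a\mathcal C$, by convexity, boundedness and closedness.

By Fatou's lemma, both also hold for $\mathcal D$.

## 2. Failure of the Test in an Incomplete Market

A *Brownian market* is given by a filtration on $[0,T]$, a $d$-dimensional Brownian motion $W$ in that filtration, and a predictable price of risk $\theta$ with
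$$\int_0^T|\theta_t|^2dt\le\kappa\quad\text{for a constant }\kappa.\tag{2.1}$$
The set $\mathcal C$ consists of the nonnegative claims dominated by the terminal value of a nonnegative process $1+\int H\cdot(dW+\theta\,dt)$. We write $Z=\exp(-\int\theta\cdot dW-\frac12\int|\theta|^2dt)$.

Theorem 1.1(ii) covers the Black–Scholes model, so one might expect its conclusion whenever $\theta$ is bounded. This is not so.

**Example 2.1.** Let $d=T=1$, $T_j=1-2^{-j}$ and $z_j=4^{-j}$. The filtration is generated by $W$ and by independent fair coins $\epsilon_j\in\{0,1\}$, revealed at the times $T_j$, $j\ge1$. On the $j$th stage $[T_{j-1},T_j]$, run the process
$$\exp\big(-(W_t-W_{T_{j-1}})-(t-T_{j-1})/2\big)$$
until the time $\sigma_j$ at which it hits $z_j$ or the stage ends. Call its stopped value $\zeta_j$. Then $\zeta_j\ge z_j$, $E\zeta_j=1$ and $E\zeta_j^2\le\exp(2^{-j})$. The event $A_j=\{\zeta_j=z_j\}$ has positive probability. Put
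$$B_j=\bigcap_{i<j}(A_i\cap\{\epsilon_i=1\}),\qquad S_j=B_j\cap A_j\cap\{\epsilon_j=0\},\qquad\theta=\sum_j\mathbf 1_{B_j}\mathbf 1_{(T_{j-1},\sigma_j]} .$$
Thus $\theta\in\{0,1\}$, and the events $B_j\setminus A_j$ and $S_j$ partition $\Omega$ up to a null set. Let $t_{-1}=0$ and, for $j\ge0$,
$$t_j=\prod_{i=1}^j\frac1{z_iP(A_i)},\qquad s_j=2^{j-1}\prod_{i=1}^jz_i .$$
Let $v$ be the concave function with $v(0)=0$ and slope $s_j$ on $[t_{j-1},t_j)$.

On $B_j$, a bounded claim $h(\zeta_j)\ge0$ can be replicated during stage $j$ at cost $E[\zeta_jh(\zeta_j)]$. Staking all wealth on $A_j$ whenever $B_j$ occurs shows that $\sum_jt_j\mathbf 1_{S_j}$ and each $t_{j-1}\mathbf 1_{B_j}$ belong to $\mathcal C$. By (C2),
$$X=\sum_{j\ge1}\Big(t_j\mathbf 1_{S_j}+t_{j-1}\mathbf 1_{B_j\cap\{\zeta_j<1/2\}}+t_{j-2}\mathbf 1_{B_j}\Big)\in a\mathcal C,$$
where $a=1+\sum_jP(\zeta_j<1/2)+\sum_jz_j$ is finite by Chebyshev's inequality.

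Next, $M_n=\prod_{i<n}(1+(2\epsilon_i-1)\mathbf 1_{B_i\cap A_i})$ is the terminal value of a bounded nonnegative pure-jump martingale. Its product with $Z$ and any nonnegative wealth process is a local martingale. Hence $Z_1M_n\in\mathcal D$, and the limit $Z_1M_\infty$ is in $\mathcal D$ too. It follows that
$$Y=Z_1M_\infty+\sum_{j\ge1}2z_{j+1}Z_1M_j\in2\mathcal D .$$
On $S_j$ we have $Y\ge2z_{j+1}s_j=s_{j+1}\ge v'(X)$. On $B_j\setminus A_j$ we have $Y\ge2s_{j-1}\zeta_j$. If $\zeta_j\ge1/2$, this gives $Y\ge s_{j-1}\ge v'(X)$. If $\zeta_j<1/2$, it gives $Y\ge s_j\ge v'(X)$.

So $v'(X)\in2\mathcal D$, and the budget function of $v$ is finite at $2$. However, $P(S_j)=1/(2s_jt_j)$ and $v(t_j)\ge s_jt_j/2$, whence $Ev(X)=\infty$.

Corollary 4.1 below replaces the piecewise linear $v$ by a smooth utility that has a multiplier for every $a$.

## 3. Existence of Lagrange Multiplier

We begin with the standard first-order condition for bounded objectives; see, e.g., Larsson, Ramdas and Ruf (2025) for the same argument.

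**Lemma 3.1.** *Let $v$ be bounded, continuous, concave and nondecreasing on $[0,\infty)$, and differentiable on $(0,\infty)$, with $v(0)=0$. Then $V_v(a)$ is attained at some $X\in a\mathcal C$, and*
$$E[v'(X)X']\le E[Xv'(X)]\le V_v(a)\qquad\forall X'\in a\mathcal C .$$

*Proof.* Existence follows from (C1), concavity and bounded convergence. The quotients $[v(X+\varepsilon(X'-X))-v(X)]/\varepsilon$, $0<\varepsilon\le 1$, have nonpositive expectation and dominate the bounded variable $v(X')-v(X)$. They increase to $v'(X)(X'-X)$ as $\varepsilon\downarrow0$. Now use monotone convergence and $xv'(x)\le v(x)$. $\square$

**Lemma 3.2.** *If (1.1) is well-posed, then $f(2V(a)/a)\le2a$ for all $a>0$.*

*Proof.* Define $v_n$ by $v_n(0)=0$ and $v_n'(x)=u'(x)\min(1,(n+1-x)^+)$. Lemma 3.1 gives $X_n\in a\mathcal C$ with $Y_n=v_n'(X_n)\in(V(a)/a)\mathcal D$. If $0<z\le n$, then $X_n\ge z$ or $Y_n\ge u'(z)$. Therefore
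$$X_n/z+Y_n/u'(z)\ge1 .$$
Applying (C1) twice, we find forward convex combinations of the pairs $(X_n,Y_n)$ that converge a.s. to a pair $(X,Y)\in a\mathcal C\times(V(a)/a)\mathcal D$. Almost surely, $X/z+Y/u'(z)\ge1$ for all $z>0$. Letting $z\downarrow0$ shows that $X>0$. Taking $z=2X$ gives $u'(2X)\le2Y$. $\square$

The next result allows an infinite value. The idea is to subtract a random benchmark from the utility, which leads to the setting of Mostovyi (2015, Theorem 3.2). We give a direct proof, using uniform integrability as in Kramkov and Schachermayer (2003).

**Theorem 3.1.** *If $f(\lambda)<\infty$ for all $\lambda>0$ and $f(\infty)=0$, then a Lagrange multiplier exists for every $a>0$.*

*Proof.* Call $X$ *regular* if $X\in b\mathcal C$ and $u'(X)\in\lambda\mathcal D$ for some $b,\lambda>0$. If $X$ and $\tilde X$ are regular, then
$$|u(X)-u(\tilde X)|\le u'(X)\tilde X+u'(\tilde X)X\in L^1 .$$
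Fix a regular $X_0$ and put $\Delta(X)=u(X)-u(X_0)$. For each $\lambda>0$ there is a regular $\tilde X$ with $u'(\tilde X)\in\lambda\mathcal D$. For $X\in a\mathcal C$,
$$\Delta(X)^+\le|\Delta(\tilde X)|+u'(\tilde X)X,\qquad E[u'(\tilde X)X]\le a\lambda .$$
Since $\lambda$ is arbitrary, the family $\{\Delta(X)^+:X\in a\mathcal C\}$ is uniformly integrable. Since $f(\infty)=0$, every $a\mathcal C$ has a regular element. So $G(a)=\sup_{X\in a\mathcal C}E\Delta(X)$ is finite and concave on $(0,\infty)$. By (C1), concavity and Fatou's lemma, the supremum is attained at some $X\in a\mathcal C$.

For $X'\in\mathcal C$ and $\varepsilon>0$,
$$E[u(X+\varepsilon X')-u(X)]\le G(a+\varepsilon)-G(a)\le\varepsilon G'(a).$$
Monotone convergence shows that $\lambda:=\sup_{X'\in\mathcal C}E[u'(X)X']$ lies in $(0,\infty)$. Thus $u'(X)\in\lambda\mathcal D$, and $X$ is regular.

Take $X'\in\mathcal C$, $\delta\in(0,a)$ and a regular $\tilde X\in\delta\mathcal C$. Then $X''=(a-\delta)X'+\tilde X\in a\mathcal C$ is regular, so $u(X'')-u(X)$ is integrable. The difference quotient argument of Lemma 3.1 gives $E[u'(X)X'']\le E[Xu'(X)]$. Hence $(a-\delta)\lambda\le E[Xu'(X)]\le a\lambda$. Let $\delta\downarrow0$. $\square$

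## 4. Well-posedness When Lagrange Multiplier Exists

Fix $p\in(0,1]$. Let $\mathcal V_p$ be the set of functions $v(x)=g(x^p)$, where $g$ is continuous, concave and nondecreasing with $g(0)=0$. This set is stable under $v\mapsto v(c\,\cdot)$ and $v\mapsto v\wedge c$ for $c>0$. Its bounded members have the form
$$v(x)=\int_{(0,\infty)}(x\wedge t)^p\mu(dt),\tag{4.1}$$
where $\mu((t,\infty))=g'(t^p)$.

Every $u\in\mathcal U_p$ is at bounded distance from a member of $\mathcal V_p$. To see this, replace $u'(x)$ by $u'(x_0)(x/x_0)^{p-1}$ for $x\le x_0$, with $x_0$ large.

**Lemma 4.1.** *Condition $(H_p)$ holds with a constant $K\ge2$ if and only if*
$$2V_v(1)\le V_v(K)+Kv(1)\qquad\text{for all bounded }v\in\mathcal V_p.\tag{4.2}$$

*Proof.* In $(H_p)$ the additive term $K$ may be replaced by $K(1\wedge t)^p$, because the left side is at most $2t^p$. Integrating against $\mu$ in (4.1) gives (4.2).

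Conversely, assume (4.2), and fix $X\in\mathcal C$ and $t_1,\dots,t_m>0$. The set
$$S=\{z\in\mathbb R^m:\ \exists X'\in K\mathcal C\text{ with }z_i\le E[(X'\wedge t_i)^p]+K\ \forall i\}$$
is convex. It is closed by (C1), concavity and bounded convergence. Suppose that $b=(2E[(X\wedge t_i)^p])_{i\le m}\notin S$. Then $\beta\cdot b>\sup_{z\in S}\beta\cdot z$ for some $\beta$, necessarily in $\mathbb R^m_+$. For $v(x)=\sum_i\beta_i(x\wedge t_i)^p$ this yields
$$2V_v(1)>V_v(K)+K\sum_i\beta_i\ge V_v(K)+Kv(1),$$
a contradiction.

So some $X'_m\in K\mathcal C$ satisfies the inequality in $(H_p)$ at the first $m$ positive rationals of a fixed enumeration. A limit provided by (C1) satisfies it at all positive rationals, and hence at all $t>0$. $\square$

**Theorem 4.1.** *Assume $(H_p)$. Let $v$ be concave and nondecreasing with $v(0)=0$, and suppose that $|v-\bar v|\le c$ for some $\bar v\in\mathcal V_p$ and some constant $c$. If $X\in a\mathcal C$ and $v'(X)\in\lambda\mathcal D$, then*
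$$V_v(a)\le K\big(a\lambda+v(a)\big)+(K+3)c .$$

*Proof.* Put $v_n=v\wedge n$. Applying (4.2) to $\bar v(a\,\cdot)\wedge n$ gives
$$2V_{v_n}(a)\le V_{v_n}(Ka)+Kv(a)+(K+3)c .$$
Also $v_n(x)\le v_n(X)+v'(X)x$ for all $x\ge0$, so $V_{v_n}(Ka)\le V_{v_n}(a)+Ka\lambda$. Combine the two inequalities, cancel the finite term $V_{v_n}(a)$, and let $n\to\infty$. $\square$

For the converse we sum utilities that have value one but small marginal value. Let $\mathcal S_p\subset\mathcal V_p$ consist of the functions
$$w(x)=\int_{(0,\infty)}(1-e^{-rx^p})\,\nu(dr),$$
where $\nu$ is a finite nonzero measure.

**Lemma 4.2.** *If $(H_p)$ fails, then for every $\varepsilon\in(0,1)$ there are $w\in\mathcal S_p$ and $X\in\varepsilon\mathcal C$ with*
$$w(1)\le\varepsilon,\qquad w'(X)\in\varepsilon\mathcal D,\qquad Ew(X)=1 .$$

*Proof.* Suppose that no such pair exists for some $\varepsilon$. We derive (4.2).

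Let $w\in\mathcal S_p$ be normalized by $V_w(\varepsilon)=1$. Take the maximizer $X\in\varepsilon\mathcal C$ from Lemma 3.1 and put $\lambda=E[Xw'(X)]/\varepsilon$, so that $w'(X)\in\lambda\mathcal D$. By our supposition, $\lambda+w(1)>\varepsilon$. For $X'\in(\varepsilon/2)\mathcal C$,
$$Ew(X')\le1+E[w'(X)(X'-X)]\le1-\varepsilon\lambda/2 .$$
With $\rho=1-\varepsilon^2/2$ we obtain
$$V_w(\varepsilon/2)\le\rho V_w(\varepsilon)+(\varepsilon/2)w(1).$$
By homogeneity this holds for every $w\in\mathcal S_p$. Apply it to $x\mapsto w(2ax/\varepsilon)$ with $a\ge1$, and use $w(2a/\varepsilon)\le(2a/\varepsilon)w(1)$. The result is $V_w(a)\le\rho V_w(2a)+aw(1)$. Iteration gives
$$V_w(1)\le\rho^mV_w(2^m)+2^mw(1),\qquad m\ge1 .$$

Now let $v\ne0$ be as in (4.1). The function $w(x)=\int t^p(1-e^{-(x/t)^p})\mu(dt)$ belongs to $\mathcal S_p$, and $v/2\le w\le v$. Hence
$$2V_v(1)\le4\rho^mV_v(2^m)+2^{m+2}v(1).$$
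Choosing $m$ with $4\rho^m\le1$ gives (4.2) with $K=2^{m+2}$. By Lemma 4.1, $(H_p)$ holds, a contradiction. $\square$

**Theorem 4.2.** *If $(H_p)$ fails, there is a utility $u\in\mathcal V_p$ with completely monotone derivative such that, for every $a>0$, a Lagrange multiplier exists and $V(a)=\infty$.*

*Proof.* For $k\ge1$, take $(w_k,X_k)$ from Lemma 4.2 with $\varepsilon=2^{-k}$. Put
$$w_0(x)=1-\exp(-x^{p/2}),\qquad u=\sum_{k\ge0}w_k .$$
For $k\ge1$, concavity gives $w_k(x)\le2^{-k}(1\vee x)$ and $w_k'(x)\le2^{-k}(1\vee x^{-1})$. So $u\in\mathcal V_p$ and $u'=\sum_kw_k'$. Each $w_k$ is bounded, so $u'(\infty)=0$ by dominated convergence. The term $w_0$ makes $u$ strictly increasing and strictly concave, with $u'(0+)=\infty$. Bernstein functions are stable under composition and convergent sums (Schilling, Song and Vondraček 2012, Chapter 3). Hence $u'$ is completely monotone.

Fix $n\ge1$. By (C2), $X^{(n)}=\sum_{k>n}X_k\in2^{-n}\mathcal C$, and
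$$Eu(X^{(n)})\ge\sum_{k>n}Ew_k(X_k)=\infty .$$
Thus $V\equiv\infty$.

The function $h=w_0+\dots+w_n$ is bounded by a constant $c_n$. For any $b>0$, Lemma 3.1 gives $\tilde X\in b\mathcal C$ with $h'(\tilde X)\in(c_n/b)\mathcal D$. Then
$$u'(\tilde X+X^{(n)})\le h'(\tilde X)+\sum_{k>n}w_k'(X_k)\in(c_n/b+2^{-n})\mathcal D ,$$
so $f(c_n/b+2^{-n})\le b+2^{-n}$. Taking $n$ large and then $b$ large shows that $f$ is finite everywhere. Taking $n$ large and $b$ small shows that $f(\infty)=0$. Theorem 3.1 supplies the multipliers. $\square$

**Corollary 4.1.** *In the market of Example 2.1, some smooth utility has a Lagrange multiplier for every $a>0$ although (1.1) is ill-posed.*

*Proof.* By Theorem 4.1, the example violates $(H_1)$. Apply Theorem 4.2. $\square$

## 5. Verifiable Conditions and Optimal Solution

We first make $(H_p)$ explicit in a complete market. For $p<1$, put $q=p/(1-p)$ and $m_s(y)=\min(1,(s/y)^q)$, and note that $q/p=1+q$. For $p=1$, put $m_s(y)=\mathbf 1_{y\le s}$. Define
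$$F_p(s)=Em_s(\xi).$$
Thus $F_1=F$, while for $p<1$ the function $F_p$ is a smoothed version of $F$.

**Theorem 5.1.** *A complete market satisfies $(H_p)$ if and only if there are $k>1$ and $s_0>0$ with*
$$F_p(ks)\ge2F_p(s)\qquad\text{for }0<s\le s_0.\tag{5.1}$$

*Proof. Necessity.* If $F_p$ vanishes near zero, (5.1) is trivial. If $p<1$ and $E\xi^{-q}<\infty$, it follows from $F_p(s)\sim s^qE\xi^{-q}$. In the remaining cases $F_p>0$ and
$$s^pF_p(s)^{p-1}\to0\qquad\text{as }s\downarrow0.\tag{5.2}$$
For $p<1$ this is because $s^{-q}F_p(s)=E[(\xi\vee s)^{-q}]\to\infty$.

Let $t=1/(sF_p(s))$ and $X=t\,m_s(\xi)^{1/p}\le t$. Since $y\,m_s(y)^{1/p}\le s\,m_s(y)$, we have $X\in\mathcal C$. Also $EX^p=t^pF_p(s)$. Let $X'\in K\mathcal C$ be given by $(H_p)$.

For $z\ge0$ and $y,r>0$,
$$(z\wedge1)^p\le m_r(y)+zy/r .$$
This is clear if $y\le r$ or $p=1$. Otherwise, distinguish whether $z^{1-p}\ge r/y$ or not. Use it with $z=X'/t$, $y=\xi$ and $r=4Ks$. After division by $t^p$, the inequality in $(H_p)$ gives
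$$2F_p(s)\le F_p(4Ks)+\tfrac14F_p(s)+Ks^pF_p(s)^p .$$
By (5.2), $F_p(4Ks)\ge\frac32F_p(s)$ for small $s$. Two applications give (5.1) with $k=16K^2$.

*Sufficiency.* By Theorem 4.2, it is enough to prove well-posedness for each utility $u\in\mathcal V_p$ with $f(\lambda)<\infty$ for some $\lambda$. Put $J(y)=I(\lambda y)$. Recall that
$$\sup_{x\ge0}\,(u(x)-\lambda xy)=\lambda\int_y^\infty J(z)\,dz<\infty\qquad(y>0).\tag{5.3}$$
We claim that $J\le\hat J\le2J$ for a function of the form
$$\hat J(y)=c\,y^{-1-q}+\int_{(0,\infty)}m_s(y)^{1/p}\mu(ds),$$
where $c\ge0$, $\mu$ is a positive measure, and the first term is absent for $p=1$.

For $p=1$, take $\mu([y,\infty))=J(y)$. For $p<1$, the function $y^{1+q}J(y)$ is nondecreasing because $u\in\mathcal V_p$. So $\varphi(z)=J(z^{-1/(1+q)})$ is nondecreasing, $\varphi(z)/z$ is nonincreasing, and $\varphi(0+)=0$. The least concave majorant of such a function is at most $2\varphi$ (Bennett and Sharpley 1988, Proposition II.5.10). This majorant is the sum of a linear function and a mixture of the functions $\min(1,z/r)$, $r>0$. The claim follows.

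Direct integration gives $\int_y^\infty m_s(z)^{1/p}dz\le(s/p)m_s(y)$. Hence
$$E\int_{k\xi}^\infty m_s(z)^{1/p}dz\le\frac sp\,F_p(s/k).$$
For $s\le s_0$, condition (5.1) gives
$$F_p(s/k)\le F_p(s)-F_p(s/k)\le E[m_s(\xi)\mathbf 1_{\xi>s/k}]\le\frac ks\,E[\xi\,m_s(\xi)^{1/p}].$$
For $s>s_0$ we use $F_p\le1$. When $p<1$, the integral of the first term of $\hat J$ over $(k\xi,\infty)$ is at most $(k/p)\,c\,\xi^{-q}$. Altogether,
$$E\int_{k\xi}^\infty\hat J(z)\,dz\le\frac kpE[\xi\hat J(\xi)]+\frac1p\int_{(s_0,\infty)}s\,\mu(ds)\le\frac{2k}pf(\lambda)+\frac2p\int_{s_0/2}^\infty\hat J(z)\,dz<\infty .$$
Now (5.3) with $y=k\xi$ yields $V(a)\le k\lambda a+\lambda E\int_{k\xi}^\infty\hat J(z)\,dz<\infty$. $\square$

**Remark 5.1.** For positive functions, (5.1) is the property known as positive increase (Bingham, Goldie and Teugels 1987), here at zero. The hypothesis of Theorem 1.1(ii) implies it for $p=1$, as one sees by integrating $F'/F$. The converse is false. If $\xi=c\,2^{-N}$ with $N$ Poisson, then $F'=0$ almost everywhere, yet (5.1) holds for $p=1$ with $k=2$.

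**Example 5.1.** The conditions $(H_p)$ are all different. Fix $r>0$, let $x_n=e^{-n^2}$ for $n\ge1$, and let $P(\xi=x_n)$ be proportional to $n^{-2}x_n^r$. If $p\le r/(1+r)$, then $E\xi^{-q}<\infty$ and (5.1) holds. For larger $p$, we have $F_p(kx_n)\sim P(\xi=x_n)$ for each fixed $k\ge1$, so (5.1) fails.

We next return to Brownian markets. In Example 2.1 the price of risk depends on both traded and untraded noise. Either dependence alone is harmless.

**Theorem 5.2.** *A Brownian market obeying (2.1) satisfies $(H_1)$ in each of the following cases.*

*(i) The filtration is generated by $W$.*

*(ii) The filtered probability space is the augmented product of the Wiener space of $W$ with a filtered space $\Omega'$, and $\theta$ depends only on time and on $\omega'\in\Omega'$. Here one may take $K=8e^\kappa$.*

*Proof.* (i) The market is complete, with $\xi=Z_T$. Let $b=1+2e^\kappa$ and $0<s<1/b$, and let $\sigma$ be the first time that $Z$ hits $bs$. On $\{\sigma\le T\}$,
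$$E[Z_T/Z_\sigma\mid\mathcal F_\sigma]\le1,\qquad E[Z_\sigma/Z_T\mid\mathcal F_\sigma]\le e^\kappa .$$
Markov's inequality gives $F(b^2s)\ge(1-1/b)P(\sigma\le T)$. As $\{\xi\le s\}\subset\{\sigma\le T\}$, it also gives $F(s)\le(e^\kappa/b)P(\sigma\le T)$. So $F(b^2s)\ge2F(s)$, and Theorem 5.1 applies.

(ii) Let $v\in\mathcal V_1$ be bounded. Write
$$X^\pi=\exp\Big(\int\pi\cdot dW+\int\big(\pi\cdot\theta-\tfrac12|\pi|^2\big)dt\Big).$$
Any nonnegative wealth process starting at $1$, when mixed with a little cash, has this form with $\int_0^T|\pi|^2dt<\infty$. Such a $\pi$ can be approximated in $L^2[0,T]$, in probability, by bounded predictable step processes of the unaugmented filtration on deterministic grids. Hence $V_v(1)$ is the supremum of $Ev(X_T^\pi)$ over these step processes.

Fix one of them, so that $X=X^\pi$ is defined path by path. Put $L=4e^\kappa$ and
$$\tau=\inf\{t:X_t\ge L\}\wedge T,\qquad N=\exp\Big(\tfrac12\int\pi\cdot dW-\tfrac18\int|\pi|^2dt\Big).$$
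Since $\frac12\pi\cdot\theta-\frac18|\pi|^2\le\frac12|\theta|^2$, we have $\sqrt X\le e^{\kappa/2}N$. In particular, $N_\tau\ge2$ on $\{X_\tau=L\}$.

For fixed $\omega'$, consider the map of Wiener paths
$$\Psi(w)=w-\tfrac12\int_0^{\cdot\wedge\tau(w)}\pi_t(w)\,dt .$$
It has a nonanticipative inverse $\Phi$. Indeed, the equation $\tilde w=w+\frac12\int_0^\cdot\pi_t(\tilde w)dt$ is solved uniquely, one grid interval after another, and we set
$$\Phi(w)=w+\tfrac12\int_0^{\cdot\wedge\tau(\tilde w)}\pi_t(\tilde w)\,dt .$$
This path agrees with $\tilde w$ up to $\tau(\tilde w)$, so $\Psi\circ\Phi$ is the identity. Uniqueness of the solution gives the same for $\Phi\circ\Psi$. By Girsanov's theorem, $\Psi$ has the Wiener law under the density $N_\tau$. Therefore $E[G\circ\Phi]=E[N_\tau G]$ for every measurable $G\ge0$.

The strategy $\pi'=(\pi\mathbf 1_{(\tau,T]})\circ\Phi$ is bounded and predictable. The paths $w$ and $\Phi(w)$ have the same increments after $\tau\circ\Phi$, and $\theta$ is unaffected by $\Phi$. Thus $X_T^{\pi'}=(X_T/X_\tau)\circ\Phi$, and
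$$V_v(L)\ge E[N_\tau\,v(LX_T/X_\tau)]\ge2E[v(X_T)\mathbf 1_{X_\tau=L}]\ge2Ev(X_T)-2v(L).$$
The last step uses that $X_T<L$ on $\{X_\tau<L\}$. Taking the supremum over $\pi$ and using $v(L)\le Lv(1)$ gives (4.2) with $K=2L$. $\square$

We can now state the main result.

**Theorem 5.3.** *Let $\mathcal C$ be a market, complete or not, and let $p\in(0,1]$.*

**(i)** *The following statements are equivalent.*

- *(a) For every $u\in\mathcal U_p$, Problem (1.1) is well-posed if and only if $f(\lambda)<\infty$ for some $\lambda>0$.*
- *(b) Problem (1.1) is well-posed for every $u\in\mathcal U_p$ that has a completely monotone derivative and a Lagrange multiplier for every $a>0$.*
- *(c) Condition $(H_p)$ holds.*

*In a complete market they are also equivalent to (5.1). They hold for every $p$ in the markets of Theorem 5.2.*

**(ii)** *Assume $(H_p)$. Let $u\in\mathcal U_p$, and suppose that $f$ is finite somewhere. Then every Lagrange solution is the unique optimal solution, with finite value. If $p<1$, a multiplier exists for every $a>0$. If the market is complete, a multiplier exists exactly when $a\le a_0$, where $a_0=f(\lambda_0+)\in(0,\infty]$ and $\lambda_0=\inf\{\lambda:f(\lambda)<\infty\}$. If $u\in\mathcal V_p$, which is automatic for $p=1$, then every multiplier $\lambda$ for $a$ satisfies*
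$$a\lambda\le V(a)\le K\big(a\lambda+u(a)\big),$$
*where $K$ is the constant in $(H_p)$ and so does not depend on $u$ or $a$.*

**(iii)** *Let $p<1$ and $u\in\mathcal U_p$. Whether or not $(H_p)$ holds, the following are equivalent:*

- *Problem (1.1) is well-posed;*
- *for every $a>0$ it has a unique optimal solution with finite value, and this is a Lagrange solution;*
- *$Eu(I(Y))<\infty$ for some strictly positive $Y\in\mathcal D$;*
- *$Eu(I(\lambda Y))<\infty$ for some such $Y$ and some $\lambda>0$.*

*Proof.* (i) Lemma 3.2 and Theorem 4.1 show that (c) implies (a). Since $f$ is finite at a multiplier, (a) implies (b). Theorem 4.2 shows that (b) implies (c). The last two assertions follow from Theorems 5.1 and 5.2 and the inclusion $\mathcal U_p\subset\mathcal U_1$.

(iii) Suppose that (1.1) is well-posed. The utility is at bounded distance from some $\bar v\in\mathcal V_p$, and $\bar v(ax)\le a^p\bar v(x)$ for $a\ge1$. So $V(a)/a\to0$ as $a\to\infty$. By Lemma 3.2, $f$ is finite everywhere and $f(\infty)=0$. Theorem 3.1 then provides a Lagrange solution for every $a$, and it is the unique optimal solution.

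Since $f(1)<\infty$, there is $X$ in a multiple of $\mathcal C$ with $Y=u'(X)\in\mathcal D$. For this $Y$ we have $Eu(I(Y))=Eu(X)<\infty$. Conversely, the second statement contains the first. The last two imply the first because $u(x)\le u(I(\lambda Y))+\lambda Yx$.

(ii) The problem is well-posed by (i), so Lagrange solutions are uniquely optimal. The assertion for $p<1$ follows from (iii). In a complete market, $f$ is continuous on $(\lambda_0,\infty)$ and $f(\infty)=0$, by dominated convergence. By monotone convergence, $a_0=f(\lambda_0)$ if $\lambda_0>0$, and $a_0=\infty$ if $\lambda_0=0$. Hence $f(\lambda)=a$ is solvable exactly when $a\le a_0$. Finally, $a\lambda=E[Xu'(X)]\le V(a)$, and the upper bound is Theorem 4.1 with $c=0$. $\square$

**Remark 5.2.** Theorem 5.3 contains both parts of Theorem 1.1. Part (iii) is included for that reason and is not claimed as new: for semimartingale models it follows from Kramkov and Schachermayer (1999). The new content is the characterization in (i) and its consequences in (ii). For $p=1$ the threshold $a_0$ cannot be removed, as the lognormal Example 3.1 of Jin, Xu and Zhou (2008) shows.

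## 6. Concluding Remarks

Whether the first-order conditions certify a finite value for every investor in $\mathcal U_p$ is decided by one inequality on the market, Condition $(H_p)$. When it holds, the multiplier also bounds the value. When it fails, neither smoothness of the utility nor the existence of multipliers at all wealth levels prevents ill-posedness.

In a complete market the condition can be read from the lower tail of the pricing kernel. In an incomplete market even a bounded price of risk does not ensure $(H_1)$, and the dependence between investment opportunities and traded noise matters. We have not determined which correlated Markovian factor models satisfy it.
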